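# Forecasts as Columns: The Price of Precomputing Every Forecasting Task on Time-Series Relational Data

Claude

*Autonomous unpublished manuscript*

## Abstract

The FlashP pipeline answers a forecasting task by filtering a relation, aggregating it, and fitting a model to the result. We ask whether this order can be reversed. Can one forecast be computed per item, before any task is known, so that summing these forecasts over any slice is almost as accurate as the best model for that slice?

We determine the price of doing so. Suppose there are $n$ items and $T$ time stamps, the models have gain $G$, and the data has consistency scale $\theta$, the parameter that governs FlashP's GSW sampler. Against affine models, the optimal excess squared error on the worst of the $2^n$ slices is
$$\Theta\big(\min\{n,\ T,\ G\sqrt{\theta T}\}\big),$$
apart from an additive logarithm of the number of models. Up to a factor $\log T$, the same holds against arbitrary nonlinear models of gain $G$, including stable recurrent networks. The upper bounds use GSW samples coordinated across time. We also give a polynomial-time algorithm for ARMA models.

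## 1 Introduction

Interactive forecasting systems let an analyst select a slice of a large relation and ask for the future of a measure summed over it. FlashP, by Yan et al. [1], accepts any logical expression as the constraint defining the slice. There are too many constraints to prepare for each, so it estimates the history of the slice from samples and fits a model after the task arrives.

**Motivating scenario and challenges.** There is a way to prepare for all constraints without listing them. Every night, append a column holding a forecast for each item. A `FORECAST` task then becomes a `SUM` over this column. No model is fitted online, and the forecasts of disjoint slices add up.

Accuracy is the difficulty. One slice may be predicted best by its mean, an overlapping slice by an autoregression, and a third by an LSTM. A column of $n$ numbers must serve all $2^n$ slices. Treating every pair of a slice and a model as an expert [3, 4] bounds the total excess error by $O(n)$ plus the logarithm of the number of models. This says nothing when $n>T$, and FlashP has millions of rows per day and hundreds of days.

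**The task and the answer.** We want a column whose squared error on every slice is close to that of the best model for that slice, with no stochastic assumption on the data. Whether one exists depends on a quantity that Yan et al. introduced for another purpose. Their *consistency scale* $\theta$ measures how well one vector of sampling weights fits a measure. We apply it to the same measure on different days. For constant gain and $n\ge T$, the worst-case excess error per day tends to zero exactly when $\theta=o(T)$.

**Contributions and organization.** Section 2 states the problem and the main theorem. The remaining results are as follows.

- One column matches, on all slices at once, the error that any model achieves on a GSW sample. The cost is essentially the number of distinct sampled items (Section 3).
- Chaining through samples of increasing size gives a bound independent of $n$ for all models of finite gain, even with unbounded memory (Section 4).
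- For ARMA models, an explicit recursion computes a nearly optimal column (Section 5).
- A matching lower bound holds with two models of order one. It applies to any method whose forecasts for a slice and its complement add up to its forecast for the total (Section 6).

Section 7 discusses related work. The longer proofs are in Appendix A.

## 2 Solution Overview

**Data model.** There are $n$ items, each with fixed dimension values. A customer whose profile changes counts as a new item. A constraint is thus a set $C\subseteq[n]$. For a vector $x$, write $x(C)=\sum_{i\in C}x_i$.

On day $t\in[T]$ the measure is a vector $m_t=[m_{i,t}]\ge0$, scaled so that $m_t([n])\le1$. The series of the slice $C$ is $M(C)=(M_1(C),\dots,M_T(C))$, where $M_t(C)=m_t(C)$.

**Forecasting models.** A *model* is a map $f:\mathbb R^T\to\mathbb R^T$ whose coordinate $f_t(y)$ depends only on $y_1,\dots,y_{t-1}$. Its loss is $L_f(y)=\|y-f(y)\|_2^2$. It has *gain* at most $G$ if
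$$\|f(y)-f(y')\|_2\le G\|y-y'\|_2\qquad\text{for all }y,y'.$$
We always take $G\ge1$. The following models have finite gain.

- The predictor of an invertible ARMA$(p,q)$ model is affine: $f_t(y)=c_0+\sum_{1\le j<t}c_jy_{t-j}$. Here $c(z)=\sum_{j\ge1}c_jz^j$ is rational of degree at most $\max\{p,q\}$. The gain is at most $\max_{|z|\le1}|c(z)|$.
- A model of order $K$, meaning that $f_t$ reads only the last $K$ values, has gain at most $b\sqrt K$ if each $f_t$ is $b$-Lipschitz.
- A recurrent network has gain at most $bb'/(1-\lambda)$ if its update is $\lambda$-contractive in the state and $b$-Lipschitz in the input, and its read-out is $b'$-Lipschitz. See [8] for conditions under which an LSTM is contractive.

**Column forecasters.** A *column forecaster* outputs $q_t\in\mathbb R^n$ after seeing $m_1,\dots,m_{t-1}$. Its loss on $C$, and its *regret* against a set $\mathcal F$ of models, are
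$$L(C)=\sum_{t=1}^T\big(M_t(C)-q_t(C)\big)^2,\qquad \mathrm{Reg}=\max_{C\subseteq[n]}\ \sup_{f\in\mathcal F}\ \big[L(C)-L_f(M(C))\big].$$
Each slice is compared with its own best model in hindsight. If every slice were forecast separately, regret $\frac12\ln|\mathcal F|$ would be attainable [3]. Any further regret is the price of using a column.

**Consistency across days.** Following [1], the consistency scale of positive weights $w$ with a measure $m$ is $\max_i(m_i/w_i)/\min_i(m_i/w_i)$.

**Definition 1 (Consistent history, turnover).** A history is *$\theta$-consistent* if some $w$ has consistency scale at most $\theta$ with every $m_t$. The *turnover* of a history is $\sum_i\max_t m_{i,t}$.

**Proposition 2.** *A $\theta$-consistent history has turnover at most $\theta$.*

*Proof.* Scale $w$ to sum to one. Then $\min_i(m_{i,t}/w_i)\le m_t([n])\le1$, so $m_{i,t}\le\theta w_i$ for all $i,t$. ∎

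Our upper bounds need only a known bound $\theta\ge1$ on the turnover. They allow zero entries and do not require knowledge of $w$. Our lower bound uses histories that are $\theta$-consistent.

**Theorem 3 (Price of precomputation).** *Let $n\ge4$, $T\ge2$, $\theta\ge2$, $G\ge1$, and $\rho=\min\{n,T,G\sqrt{\theta T}\}$. Let $\mathcal F$ be a finite set of models of gain at most $G$.*

1. *Some deterministic column forecaster has regret $O(\rho\log T+\ln|\mathcal F|)$ on every history of turnover at most $\theta$.*
2. *If the models are affine, the bound improves to $O(\rho+\ln|\mathcal F|)$.*
3. *For some such $\mathcal F$ consisting of two affine models, every column forecaster, even a randomized one, has expected regret $\Omega(\rho)$ on some $\theta$-consistent history.*

*All implied constants are absolute.*

### 2.1 Overview of the Approach

A sample of $s$ items cannot distinguish two constraints that agree on those items. It reduces $2^n$ tasks to $2^s$, and these can be reconciled at cost $O(s)$. Meanwhile it adds noise of variance about $\theta/s$ to each day's aggregate, which costs an affine model about $G^2\theta T/s$. Balancing the two costs gives $G\sqrt{\theta T}$.

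This requires keeping the same items in the sample from day to day. FlashP's independent daily samples would together contain too many items.

The zero column has regret at most $T$. Together with this fact, Theorem 3 follows from Corollary 7, Theorem 8 and Theorem 10.

## 3 From One GSW Sample to a Column

### 3.1 Coordinated Samples

We use the running maxima as sampling weights:
$$w_{i,t}=\max\{1/n,\ m_{i,1},\dots,m_{i,t}\},\qquad t=0,\dots,T.$$
Draw $U_1,\dots,U_n$ independently and uniformly from $[0,1]$, once for all days. For $\Delta\ge0$, define the GSW sample and its estimates by
$$S_t=\Big\{i:U_i\le\frac{w_{i,t}}{\Delta+w_{i,t}}\Big\},\qquad v_{i,t}=\mathbf 1[i\in S_t]\,\frac{\Delta+w_{i,t}}{w_{i,t}},\qquad \hat M_t(C)=\sum_{i\in C}v_{i,t}m_{i,t}.$$
The samples are nested: $S_0\subseteq S_1\subseteq\dots\subseteq S_T$. In the upper bounds, $\mathbf E$ denotes expectation over $U$. The next lemma is the GSW calculation of [1], applied to these weights.

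**Lemma 4.** *Fix a vector $x$ with $0\le x\le w_t$ and $x([n])\le1$. Then $\sum_{i\in C}v_{i,t}x_i$ has mean $x(C)$ and variance at most $\Delta$. If the turnover is at most $\theta$, then $\mathbf E|S_T|\le\min\{n,2\theta/\Delta\}$.*

*Proof.* For fixed $t$, the $v_{i,t}$ are independent, with mean $1$ and variance $\Delta/w_{i,t}$. So the variance of the sum is $\Delta\sum_{i\in C}x_i^2/w_{i,t}\le\Delta$. Also $\mathbf E|S_T|\le w_T([n])/\Delta\le(\theta+1)/\Delta$. ∎

We also use the basic lemma of defensive forecasting, which goes back to Levin (see [3]).

**Lemma 5.** *Let $X\subset\mathbb R^n$ be nonempty and compact, and give the probability measures on $X$ the weak topology. Suppose $g(P,x)$ is jointly continuous and $\int g(P,x)\,dP(x)\le c$ for every $P$. Then some $P$ satisfies $g(P,x)\le c$ for every $x\in X$.*

*Proof.* Ky Fan's inequality [5] concerns a function $\varphi(P,Q)$ on the square of a compact convex subset of a Hausdorff topological vector space. If $\varphi$ is lower semicontinuous in $P$ and concave in $Q$, then $\min_P\sup_Q\varphi(P,Q)\le\sup_Q\varphi(Q,Q)$. Take $\varphi(P,Q)=\int g(P,x)\,dQ(x)$. ∎

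### 3.2 Accuracy Guarantee on All Slices

For each outcome of $U$, we build a column supported on the sample that competes with every model on every subset of the sample. We then average these columns over $U$. The average is deterministic, so its guarantee holds for all constraints without a union bound.

**Theorem 6 (Sample-to-column reduction).** *For every finite set $\mathcal F$ of models and every $\Delta\ge0$, there is a deterministic column forecaster with $q_t\ge0$ and $q_t([n])\le2$ such that, for every history, every $C$ and every $f\in\mathcal F$,*
$$L(C)\ \le\ \mathbf E\,L_f(\hat M(C))+6\,\mathbf E|S_T|+4\Delta T+2\ln|\mathcal F|.$$

The theorem assumes nothing about the models. Its first term is the error that a sampling pipeline would report if it tested $f$ on the sampled series.

**Corollary 7.** *On histories of turnover at most $\theta$, a suitable $\Delta$ gives regret at most $2\ln|\mathcal F|$ plus*

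1. *$6n$, for arbitrary models;*
2. *$20\,G\sqrt{\theta T}$, for affine models of gain at most $G$;*
3. *$7\sqrt{(8G^2+KB)\,\theta T}$, for $[0,1]$-valued $C^2$ models of order $K$ and gain at most $G$, where each Hessian $\nabla^2f_t$ has operator norm at most $B$.*

*Proof.* For part 1, take $\Delta=0$. For the other parts, put $y=M(C)$ and $\epsilon=\hat M(C)-y$. Then $\mathbf E\epsilon=0$ and $\mathbf E\|\epsilon\|_2^2\le\Delta T$. Sampling changes the residual $y-f(y)$ by $\delta=\epsilon-f(y+\epsilon)+f(y)$, and $\|\delta\|_2\le2G\|\epsilon\|_2$. Hence
$$\mathbf E L_f(\hat M(C))\le L_f(y)+2\langle y-f(y),\mathbf E\delta\rangle+4G^2\Delta T.$$

In part 2, $\mathbf E\delta=0$; put $B=0$. In part 3, Taylor's theorem gives $|\mathbf E\delta_t|\le\frac B2\sum_{j=1}^K\mathbf E\epsilon_{t-j}^2$. Since $|y_t-f_t(y)|\le1$, the middle term is at most $KB\Delta T$.

In both cases Theorem 6 bounds the regret by $12\theta/\Delta+(8G^2+KB)\Delta T+2\ln|\mathcal F|$. Now minimize over $\Delta$. ∎

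**Space cost.** The column need not be stored in full. A GSW sample with weights $q_t$ and parameter $2/s$ has at most $s$ rows in expectation. It estimates each $q_t(C)$ without bias and with variance at most $4/s$. Serving tasks from it adds at most $4/s$ per day to the expected loss of each slice, whatever the models are.

## 4 Multi-Layer Samples for Nonlinear Models

For a model that is only Lipschitz, noise of variance $\Delta$ can change the loss by order $T\sqrt\Delta$. A single sample then gives a regret bound of order $T^{2/3}$.

FlashP keeps several layers of samples to trade accuracy for response time. We use such layers as a chain. Layer $j$ has about $4^j$ times as many items as layer $0$, so it distinguishes more constraints. However, the correction it makes to the previous layer has about $4^{-j}$ times the variance. These effects cancel, and every layer costs the same.

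**Theorem 8 (Nonlinear models).** *Let $\mathcal F$ be a finite set of models of gain at most $G$. Suppose $R=G\sqrt{\theta T}<T$, and let $J=\lceil\log_4(T/R)\rceil$. There is a deterministic column forecaster with $q_t\ge0$ and $q_t([n])\le1$ such that, on every history of turnover at most $\theta$,*
$$\mathrm{Reg}\le(57J+16)\,G\sqrt{\theta T}+8\ln|\mathcal F|.$$

The bound depends on neither the number of items nor the memory of the models.

## 5 An Efficient Column for ARMA

The preceding forecasters average over exponentially many sets. For ARMA there is an explicit alternative. Fix $\gamma\in(0,1)$, let $H=2+\ln T$, and set
$$q_t=\frac\gamma H\sum_{u<t}k_{t,u}\,(m_u-q_u),\qquad k_{t,u}=1+\sum_{j=1}^{u-1}\frac1j\sum_{i=1}^n\frac{m_{i,t-j}\,m_{i,u-j}}{w_{i,t-1}}.\tag{1}$$
Each past error vector is weighted by how much the days before it resemble the days before $t$. The recursion takes $O(nT^2)$ arithmetic operations per day.

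**Theorem 9 (ARMA models).** *Let $f_t(y)=c_0+\sum_{1\le j<t}c_jy_{t-j}$, where $c(z)=\sum_{j\ge1}c_jz^j$ is rational of degree at most $r$ and $|c(z)|\le G$ on the unit disk. For every history and every $C$, the column (1) satisfies*
$$L(C)\le\frac{L_f(M(C))}{1-\gamma}+\frac H\gamma\big(c_0^2+rG^2\,w_T(C)\big).$$
*Consequently, on histories of turnover at most $\theta$, regret $O(G\sqrt{r\theta T\log T})$ against all such models with $|c_0|\le2G$ is attainable in polynomial time.*

This covers a continuum of models, and needs no lower bound on the distance of their poles from the unit circle.

## 6 Lower Bound

Consider any method that gives a forecast $F_t(C)$ for every $C$ from the past data. Call it *complement-additive* if $F_t(C)+F_t([n]\setminus C)=F_t([n])$ for all $C$. Define its regret as before. Every column forecaster is complement-additive.

**Theorem 10 (Lower bound).** *Let $n,T,\theta,G,\rho$ be as in Theorem 3. There are two affine models of order one and gain at most $G$ with the following property. For every randomized complement-additive method, there are a $\theta$-consistent history and a constraint on which its expected loss exceeds that of one of the two models by $\Omega(\rho)$.*

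*For $G=1$, the models can be a constant $\mu$ and the AR(1) predictor $\mu+\frac12(y_{t-1}-\mu)$.*

In the hard instance, the total receives an unpredictable shock. The items split into two slices that carry faint, opposite hints of the next shock. Each slice has its own model, and together the two models do slightly better than the shock should allow. The hints cancel in the total, so forecasts that add up cannot do the same.

Thus, against affine models, full additivity costs only a constant factor more in the worst case than additivity over complements.

## 7 Related Work

**Aggregation and forecasting.** Agarwal et al. [2] store forecasts for selected attribute combinations and derive the others from correlation models or samples. FlashP [1] fits a model for each task. Neither bounds the error of precomputed forecasts against the best model for each slice. Econometrics has long compared forecasting an aggregate with aggregating forecasts [13, 14], usually for a fixed aggregate under a stochastic model.

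**Forecast reconciliation.** Reconciliation makes the forecasts of a given list of series add up [9, 10], now at very large scale [12]. The distribution-free guarantees of van Erven and Cugliari [9] and of Brégère and Huard [11] concern the loss summed over the series. Defensive forecasting with several loss functions [3, 4] is the closest earlier work, and we use it as a building block. It yields a guarantee for each series at a cost logarithmic in their number, which here is $O(n)$. Part 1 of Corollary 7 is therefore not new. We know of no earlier bound for all slices that is independent of $n$, or of a matching lower bound.

**Sampling and online learning.** Coordination by permanent random numbers is classical [7]. Taking maxima of weights is the principle of multi-objective sampling [6].

Covering a class by sampling is Maurey's method [17]. Our layers act as fractional covers in the sense of sequential chaining [15, 16], although each slice here has its own outcomes and all slices share one prediction. Appendix A.2 also uses an exponential inequality of Bercu and Touati [18] and Cutkosky's device of clipping at the running maximum [19]. Consistency resembles the bounded-density assumption of smoothed online learning [23]. The bounds there depend on the VC dimension, which is $n$ for our constraints.

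Recursion (1) is a kernel form of the Widrow–Hoff rule, analyzed as in [20, 21]. Using the same features for every series also appears in [11]. The area identity in Appendix A.3 is classical; see [22] for its use in systems theory.

## 8 Conclusions

One column of forecasts can compete with separately chosen models on all $2^n$ slices. For large $n$ and affine models, the worst-case price per day is $\Theta(\min\{1,G\sqrt{\theta/T}\})$. Long, consistent histories therefore permit precomputation. For short or rapidly changing histories, the lower bound supports FlashP's choice to fit after filtering.

Our results concern one-step forecasts, with errors measured on the scale of the daily total. For nonsmooth nonlinear models, a logarithmic gap remains between the bounds. We also have no polynomial-time algorithm for the nonlinear case.

## References

1. S. Yan, B. Ding, W. Guo, J. Zhou, Z. Wei, X. Jiang, S. Xu. FlashP: An analytical pipeline for real-time forecasting of time-series relational data. *PVLDB* 14(5), 2021.
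2. D. Agarwal, D. Chen, L. Lin, J. Shanmugasundaram, E. Vee. Forecasting high-dimensional data. *SIGMOD*, 2010.
3. A. Chernov, Y. Kalnishkan, F. Zhdanov, V. Vovk. Supermartingales in prediction with expert advice. arXiv:1003.2218.
4. A. Chernov, V. Vovk. Prediction with expert evaluators' advice. *ALT*, 2009.
5. K. Fan. A minimax inequality and applications. *Inequalities III*, 1972.
6. E. Cohen. Multi-objective weighted sampling. *HotWeb*, 2015.
7. K. Brewer, L. Early, S. Joyce. Selecting several samples from a single population. *Austral. J. Statist.*, 1972.
8. J. Miller, M. Hardt. Stable recurrent models. *ICLR*, 2019.
9. T. van Erven, J. Cugliari. Game-theoretically optimal reconciliation of contemporaneous hierarchical time series forecasts. In *Modeling and Stochastic Learning for Forecasting in High Dimensions*, 2015.
10. S. Wickramasuriya, G. Athanasopoulos, R. Hyndman. Optimal forecast reconciliation for hierarchical and grouped time series through trace minimization. *JASA*, 2019.
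11. M. Brégère, M. Huard. Online hierarchical forecasting for power consumption data. arXiv:2003.00585.
12. T. Wang, M. Johnson, S. Klee, M. Malloy. Billions-scale forecast reconciliation. arXiv:2602.05030.
13. H. Lütkepohl. *Forecasting Aggregated Vector ARMA Processes*. Springer, 1987.
14. D. Hendry, K. Hubrich. Combining disaggregate forecasts or combining disaggregate information to forecast an aggregate. *JBES*, 2011.
15. A. Rakhlin, K. Sridharan, A. Tewari. Online learning via sequential complexities. *JMLR*, 2015.
16. A. Block, Y. Dagan, A. Rakhlin. Majorizing measures, sequential complexities, and online learning. arXiv:2102.01729.
17. G. Pisier. Remarques sur un résultat non publié de B. Maurey. *Séminaire d'analyse fonctionnelle*, 1980–81.
18. B. Bercu, A. Touati. Exponential inequalities for self-normalized martingales with applications. *Ann. Appl. Probab.*, 2008.
19. A. Cutkosky. Artificial constraints and hints for unbounded online learning. *COLT*, 2019.
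20. N. Cesa-Bianchi, P. Long, M. Warmuth. Worst-case quadratic loss bounds for prediction using linear functions and gradient descent. *IEEE Trans. Neural Networks*, 1996.
21. F. Orabona, K. Crammer, N. Cesa-Bianchi. A generalized online mirror descent with applications to classification and regression. *Machine Learning*, 2015.
22. B. Hanzon. The area enclosed by the (oriented) Nyquist diagram and the Hilbert–Schmidt–Hankel norm of a linear system. *IEEE Trans. Automat. Control*, 1992.
23. N. Haghtalab, T. Roughgarden, A. Shetty. Smoothed analysis with adaptive adversaries. *FOCS*, 2021.

## A Missing Details

Write $\operatorname{avg}$ for the uniform average over all pairs $(A,f)$ with $A\subseteq[n]$ and $f\in\mathcal F$. Suppose $Q(A,f)$ depends on $A$ only through $A\cap S$. A fraction $2^{-|S|}$ of all sets agree with $C$ on $S$, so
$$Q(C,f)\le\ln\operatorname{avg}e^{Q}+|S|\ln2+\ln|\mathcal F|.\tag{2}$$
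We also use Hoeffding's lemma: if $\xi$ has mean zero and lies in an interval of length $b$, then $e^{a\xi}$ has mean at most $e^{a^2b^2/8}$.

### A.1 Proof of Theorem 6

**A column for a fixed sample.** Fix $U$. Let $z_t=[v_{i,t}m_{i,t}]_i$, so that $z_t(A)=\hat M_t(A)$. Let $X_t$ be the set of nonnegative vectors supported on $S_{t-1}$ with total at most $2$. This set is known before day $t$. Call day $t$ *regular* if $z_t\in X_t$.

Let $\bar f_t(A)$ be $f_t(\hat M(A))$ clipped to $[0,2]$. For a probability measure $P$ on $X_t$ with mean $q$, put $d=\bar f_t(A)-q(A)$ and
$$h_t(A,f;P,z)=\tfrac12\Big[(z(A)-q(A))^2-(z(A)-\bar f_t(A))^2\Big]=d\,(z(A)-q(A))-\tfrac12d^2.$$
Hoeffding's lemma gives $\int e^{h_t}\,dP(z)\le1$.

Let $Q_t(A,f)$ be the sum of $h_u(A,f;P_u,z_u)$ over the regular days $u\le t$. By Lemma 5, we can choose $P_t$ such that
$$\operatorname{avg}e^{Q_{t-1}+h_t(\cdot\,;P_t,z)}\le\operatorname{avg}e^{Q_{t-1}}\qquad\text{for all }z\in X_t.$$
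Let $q^U_t$ be the mean of $P_t$. We make this choice as a function of $m_1,\dots,m_{t-1}$ and $S_0,\dots,S_{t-1}$.

**Regular days.** By induction, $\operatorname{avg}e^{Q_T}\le1$. Moreover, $Q_T(A,f)$ depends on $A$ only through $A\cap S_T$. On a regular day $\hat M_t(C)\in[0,2]$, so clipping does not increase the model's error. By (2),
$$\sum_{t\text{ regular}}(\hat M_t(C)-q_t^U(C))^2\le L_f(\hat M(C))+2|S_T|\ln2+2\ln|\mathcal F|.$$

**Other days.** Let $N_t=z_t([n])$. On any day, $(\hat M_t(C)-q^U_t(C))^2\le\max\{2,N_t\}^2$.

If an irregular day has $N_t\le2$, then $S_t\ne S_{t-1}$. There are at most $|S_T|$ such days, and each costs at most $4$.

If $N_t>2$, then $N_t^2\le4(N_t-\mathbf EN_t)^2$, because $\mathbf EN_t\le1$. By Lemma 4, these days cost at most $4\Delta T$ in expectation.

**Averaging.** Output $q_t=\mathbf E\,q_t^U$. This is a finite average determined by $m_1,\dots,m_{t-1}$. Unbiasedness and Jensen's inequality give
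$$(M_t(C)-q_t(C))^2\le\mathbf E(\hat M_t(C)-q^U_t(C))^2.$$
Sum over $t$ and use $4+2\ln2<6$. ∎

### A.2 Proof of Theorem 8

For $j=0,\dots,J$, let layer $j$ be the sample of Section 3.1 with $\Delta_j=4^{-j}\theta/R$. All layers use the same $U$, and a superscript $j$ indicates the layer. Then
$$\mathbf E|S_T^j|\le2\cdot4^jR,\qquad G^2\Delta_jT=4^{-j}R.\tag{3}$$

Let $X_t=\{x:0\le x\le w_{t-1},\ x([n])\le1\}$. Let $x_t\in X_t$ be the coordinatewise minimum of $m_t$ and $w_{t-1}$. Since $m_t-x_t=w_t-w_{t-1}$,
$$\sum_t\|m_t-x_t\|_1\le\theta\le R.\tag{4}$$

**The forecaster.** Fix a day $t$, a pair $(A,f)$, and a probability measure $P$ on $X_t$. Let $\bar f^j_t$ be $f_t(\hat M^j(A))$ clipped to $[0,1]$, and define
$$Y_t^j(x)=\min\Big\{1,\sum_{i\in A}v^j_{i,t-1}x_i\Big\},\qquad p^j_t=\int Y^j_t\,dP,$$
$$d^j_t=\bar f^j_t-p^j_t,\qquad \zeta^j_t(x)=\big(Y^j_t(x)-p^j_t\big)\,d^j_t.$$
For $j\ge1$, put $z^j_t=\zeta^j_t-\zeta^{j-1}_t$ and $\lambda_j=4^j/10$. Define
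$$h^0_t=2\zeta^0_t(x)-\tfrac12(d^0_t)^2,\qquad h^j_t=\lambda_jz^j_t(x)-\frac{\lambda_j^2}2\Big(z^j_t(x)^2+\int(z^j_t)^2\,dP\Big).$$

Each of these satisfies $\int e^{h^j_t}\,dP(x)\le1$. For $j=0$, this is Hoeffding's lemma. For $j\ge1$, use $\int z^j_t\,dP=0$ and the inequality
$$e^{a-a^2/2}\le1+a+a^2/2.$$
The latter follows from $\ln(1+a)\ge a-a^2/2$ when $a\ge0$, and from $e^a\le1+a+a^2/2$ when $a\le0$.

Put $\kappa_0=1$ and $\kappa_j=2/\lambda_j$ for $j\ge1$. Consider the potential
$$\Phi_t=\sum_{j=0}^J\kappa_j\,\mathbf E\ln\operatorname{avg}\exp\Big(\sum_{u\le t}h^j_u\Big),$$
where $h_u^j$ is evaluated at $(P_u,x_u)$. Given the past, $\Phi_t$ is a jointly continuous function of the pair $(P,x)$ used on day $t$. By concavity of the logarithm, its integral against $P$ is at most $\Phi_{t-1}$.

By Lemma 5, choose $P_t$ so that $\Phi_t\le\Phi_{t-1}$ for every $x\in X_t$, and output its mean $q_t$. Then $\Phi_T\le\Phi_0=0$. The measure $P_t$ does not depend on $U$, which the potential averages out.

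**What the potential gives.** From now on, fix $f$ and $A=C$. Apply (2) in every layer and use (3):
$$\sum_j\kappa_j\,\mathbf E\sum_th^j_t\le\sum_j\kappa_j\big(2\ln2\cdot4^jR+\ln|\mathcal F|\big)\le(2+28J)R+8\ln|\mathcal F|.$$
The linear terms on the left telescope. Therefore
$$\mathbf E\sum_t\Big[2\zeta^J_t(x_t)-\tfrac12(d^0_t)^2\Big]\le(2+28J)R+8\ln|\mathcal F|+\sum_{j=1}^J\lambda_jV_j,\tag{5}$$
where $V_j=\mathbf E\sum_t\big(z^j_t(x_t)^2+\int(z^j_t)^2\,dP_t\big)$.

**Distance to the true slice.** Let $Y^*_t(x)=x(C)$, and let $\bar f^*_t$ be $f_t(M(C))$ clipped to $[0,1]$. Define $p^*_t,d^*_t,\zeta^*_t$ from these as above. In particular, $p^*_t=q_t(C)$.

Write $\|a\|^2=\mathbf E\sum_t\int a_t^2\,d\nu_t$. Here either $\nu_t=P_t$ for all $t$, or $\nu_t$ is the point mass at $x_t$ for all $t$. The following estimates hold for both choices.

Lemma 4 gives $\mathbf E(Y^j_t(x)-Y^*_t(x))^2\le\Delta_j$ for each $x\in X_t$. Since $P_t$ and $\nu_t$ do not depend on $U$, both $\|Y^j-Y^*\|$ and $\|p^j-p^*\|$ are at most $\sqrt{\Delta_jT}$. The gain bound and Lemma 4 give $\|\bar f^j-\bar f^*\|\le G\sqrt{\Delta_jT}$.

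Both factors of each $\zeta$ lie in $[-1,1]$. Using (3),
$$\|d^j-d^*\|\le(G+1)\sqrt{\Delta_jT}\le2\cdot2^{-j}\sqrt R,$$
$$\|\zeta^j-\zeta^*\|\le(G+3)\sqrt{\Delta_jT}\le4\cdot2^{-j}\sqrt R.$$
These estimates have three consequences.

- We have $\|z^j\|\le12\cdot2^{-j}\sqrt R$, so $\lambda_jV_j\le29R$.
- By Cauchy–Schwarz and the choice of $J$, $\ \mathbf E\sum_t|\zeta^J_t(x_t)-\zeta^*_t(x_t)|\le4\cdot2^{-J}\sqrt{TR}\le4R$.
- We have $\|d^*\|^2\ge\frac12\|d^0\|^2-\|d^0-d^*\|^2\ge\frac12\|d^0\|^2-4R$.

**Conclusion.** Clipping does not increase the model's error on $M(C)$. Using (4) and the last two consequences,
$$\begin{aligned}
L(C)-L_f(M(C))&\le\sum_t\big[2(M_t(C)-p^*_t)d^*_t-(d^*_t)^2\big]\\
&\le\sum_t\big[2\zeta^*_t(x_t)-(d^*_t)^2\big]+2R\\
&\le\mathbf E\sum_t\big[2\zeta^J_t(x_t)-\tfrac12(d^0_t)^2\big]+14R.
\end{aligned}$$
By (5) and the first consequence, this is at most $(57J+16)R+8\ln|\mathcal F|$. ∎

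### A.3 Proof of Theorem 9

Put $m_u=0$ for $u\le0$. Define a feature vector and a diagonal matrix, each with one constant coordinate and one coordinate for every $(i,j)\in[n]\times[T]$:
$$\phi_t=(1;\ m_{i,t-j}),\qquad D_t=\frac H\gamma\operatorname{diag}(1;\ j\,w_{i,t-1}).$$
The matrices $D_t$ are nondecreasing in $t$. Since $m_{i,t-j}\le w_{i,t-1}$,
$$\phi_t^\top D_t^{-1}\phi_t\le\frac\gamma H\Big(1+\sum_{j\le T}\frac1j\Big)\le\gamma.$$

Fix $C$. Let $p_t=q_t(C)$, $e_t=M_t(C)-p_t$, and $g_t=\sum_{u\le t}e_u\phi_u$. Summing (1) over $C$ gives $p_t=\phi_t^\top D_t^{-1}g_{t-1}$. So $\Psi_t=g_t^\top D_t^{-1}g_t$, with $\Psi_0=0$, satisfies
$$\Psi_t\le\Psi_{t-1}+2e_tp_t+\gamma e_t^2.$$

Let $b=(c_0;\ c_j\mathbf 1[i\in C])$. Then $b^\top\phi_t=f_t(M(C))$. Write $\epsilon_t=M_t(C)-b^\top\phi_t$, so that $b^\top\phi_t-p_t=e_t-\epsilon_t$. From $\Psi_T\ge2b^\top g_T-b^\top D_Tb$ we obtain
$$\sum_t\big[(2-\gamma)e_t^2-2e_t\epsilon_t\big]\le b^\top D_Tb.$$
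Since $2e_t\epsilon_t\le(1-\gamma)e_t^2+\epsilon_t^2/(1-\gamma)$,
$$L(C)\le\frac{L_f(M(C))}{1-\gamma}+\frac H\gamma\Big(c_0^2+w_T(C)\sum_jjc_j^2\Big).$$

Finally, $\pi\sum_jjc_j^2=\int_{|z|<1}|c'(z)|^2\,dA$ is the area of the image of the unit disk, counted with multiplicity. The image lies in a disk of radius $G$. A nonconstant rational function of degree at most $r$ takes each value at most $r$ times. Hence $\sum_jjc_j^2\le rG^2$, which proves the inequality.

For the regret bound, put $E=6rG^2\theta H$. The additive term is at most $E/\gamma$. The class contains the zero model, so only models with loss at most $T$ matter. If $E\le T/4$, the choice $\gamma=\sqrt{E/T}$ gives regret at most $2\gamma T+E/\gamma=3\sqrt{ET}$. Otherwise the zero column has regret at most $T\le2\sqrt{ET}$. ∎

### A.4 Proof of Theorem 10

**Parameters.** Let $k=\min\{\lfloor\theta\rfloor,T,\lfloor(n-2)/2\rfloor\}\ge1$. Let $N$ be the least odd integer with $N\ge T/k$, so that $N\le3T/k$. Put
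$$\ell=\Big\lfloor\min\Big\{N,\ G\sqrt N,\ \frac{n-2}{2k}\Big\}\Big\rfloor\ge1,\qquad \kappa=\frac{2^{-11}\ell}{G\sqrt N}\le2^{-11}.$$

For general $G$, set $(\alpha_t,\varphi_t)=(1/64,G)$ on even days and $(0,0)$ on odd days. For the last sentence of the theorem, where $G=1$, instead set $\alpha_t=1/64$ on all days, $\varphi_1=0$, and $\varphi_t=1/2$ for $t\ge2$. In both cases,
$$0\le\varphi_t\le G,\qquad\sum_{t\le T}\alpha_t\varphi_t\ge GT/256.$$

**The history.** Let $e_t$ and $h_{t,l}$, for $t\le kN+1$ and $l\le\ell$, be independent uniform signs. Define $a_0=0$ and $a_t=\varphi_ta_{t-1}+\alpha_te_t$. In both cases $|a_t|\le1/32$. The items are as follows.

- Item $\oplus$ has measure $\frac14+a_t$.
- Item $\ominus$ has measure $\frac14+\alpha_te_t$.
- There are $2k\ell$ items $(b,l,\pm1)$, with $b\le k$ and $l\le\ell$. Each has base measure $1/(8k\ell)$. Block $b$ is *active* when $(b-1)N<t\le bN$. On such a day, each item $(b,l,h_{t,l})$ receives an extra $\kappa/\ell$.

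If this uses fewer than $n$ items, split $\ominus$ into equal parts. The daily total is at most $\frac34+\frac3{64}+\kappa<1$.

Take the base measures as weights, with weight $\frac14$ for each of $\oplus$ and $\ominus$. Every ratio of measure to weight lies between $7/8$ and $\max\{9/8,\,1+8\kappa k\}$. Since $k\le\theta$ and $\theta\ge2$, the history is $\theta$-consistent.

**The two slices.** Let $\sigma_{b,l}$ be the sign of $\sum_th_{t,l}e_{t+1}$, summed over the $N$ days on which block $b$ is active. Let $C^+$ consist of $\oplus$ and all items $(b,l,\sigma_{b,l})$. Let $C^-$ be its complement.

Put $\mu=\frac38+\frac\kappa2$. With $b$ the block active on day $t$, put $s_t=\frac\kappa{2\ell}\sum_l\sigma_{b,l}h_{t,l}$, and let $s_0=0$. Then
$$M_t(C^+)=\mu+a_t+s_t,\qquad M_t(C^-)=\mu+\alpha_te_t-s_t.$$

In this proof, $\mathbf E$ is over the signs and the method's coins. The products $h_{t,l}e_{t+1}$ are independent uniform signs. For fixed $t$, the $\ell$ signs $\sigma_{b,l}h_{t,l}e_{t+1}$ are therefore independent. By symmetry, their common mean is $I=\mathbf E|Z|/N$, where $Z$ is a sum of $N$ uniform signs.

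From $\mathbf EZ^2=N$, $\mathbf EZ^4\le3N^2$ and Hölder's inequality, we get $1/\sqrt{3N}\le I\le1/\sqrt N$. As $\ell\le N$,
$$\mathbf E[s_te_{t+1}]\ge\frac\kappa{2\sqrt{3N}},\qquad \mathbf Es_t^2\le\frac{\kappa^2}4\Big(I^2+\frac1\ell\Big)\le\frac{\kappa^2}{2\ell}\qquad(t\ge1).\tag{6}$$

**Loss of the models.** Use $f^-_t=\mu$ on $C^-$, and $f^+_t(y)=\mu+\varphi_t(y_{t-1}-\mu)$ on $C^+$. Both have gain at most $G$. Their errors are $\alpha_te_t-s_t$ and $\alpha_te_t+s_t-\varphi_ts_{t-1}$. The squared errors add up to
$$2\alpha_t^2-2\alpha_t\varphi_t\,e_ts_{t-1}+s_t^2+(s_t-\varphi_ts_{t-1})^2.\tag{7}$$

**Loss of the method.** By complement-additivity, its errors on $C^+$ and $C^-$ add up to
$$M_t([n])-F_t([n])=2\alpha_te_t+\big(2\mu+\varphi_ta_{t-1}-F_t([n])\big).$$
The data before day $t$ is independent of $e_t$, and so is the term in parentheses. This sum therefore has second moment at least $4\alpha_t^2$. Hence the method's two squared errors add up to at least $2\alpha_t^2$ in expectation.

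**Comparison.** Subtract (7), sum over $t$, and use (6) together with $1+(1+G)^2\le5G^2$. The expected excess losses on the two slices add up to at least
$$\frac{GT}{256}\cdot\frac\kappa{\sqrt{3N}}-\frac{5G^2T\kappa^2}{2\ell}=2^{-22}\Big(\frac8{\sqrt3}-\frac52\Big)\frac{T\ell}N\ \ge\ 2^{-21}\,\frac{T\ell}N.$$
So for some realization of the signs and one of the two slices, the excess loss is at least $2^{-22}T\ell/N$ in expectation over the method's coins.

It remains to estimate this quantity:
$$\frac{T\ell}N\ge\frac{k\ell}3\ge\frac16\min\Big\{T,\ G\sqrt{kT},\ \frac n4\Big\}.$$
If $k=\lfloor\theta\rfloor$, then $k\ge\theta/2$. Otherwise $G\sqrt{kT}\ge k\ge\min\{T,n/5\}$. In both cases the right side is $\Omega(\rho)$. ∎
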